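# Estimating exponential scale parameters under a nonlinear order restriction: an integral test for admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the scale parameters of several exponential distributions are ordered, the best scale equivariant estimator of each of them is inadmissible under the linex loss function. We ask how weak the ordering can be made before this fails. The parameter of interest is assumed to be ordered with the others only through a known nondecreasing function. For every such function, every component and all sample sizes, we prove that the usual estimator is admissible if and only if one explicit integral diverges. When the integral converges, we construct an improved estimator. Consequently, an order restriction may allow no uniform improvement at all, and a single extra observation from another population may change this. Moreover, an upper and a lower restriction may allow an improvement together although neither does alone. Known and unknown location parameters are both considered.

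**Keywords:** Decision theory; Best scale equivariant estimator; Linex loss; Admissibility; Nonlinear order restriction; Integral test.

## 1. Introduction

An ordering among parameters allows one population to carry information about another. In a reliability growth programme, for instance, the mean life of a system should not decrease from one stage of development to the next. If one stage is tested under different conditions, however, its mean life must be converted before it is compared with the others, and the conversion need not be linear. General accounts of inference under order restrictions are given by Barlow et al. (1972) and van Eeden (2006).

Suppose that independent samples $(X_{j1},\ldots,X_{jn_j})$, $j=1,\ldots,k$, $k\ge2$, come from the densities
$$
\sigma_j^{-1}\exp\{-(x-\mu_j)/\sigma_j\},\qquad x>\mu_j .
$$
Fix an index $i$ and a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$, called the *link*. We estimate $\sigma_i$ when $\underline\sigma=(\sigma_1,\ldots,\sigma_k)$ is known to belong to
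$$
\Theta_\phi=\{\underline\sigma:\ \sigma_1\le\cdots\le\sigma_{i-1}\le\phi(\sigma_i)\le\sigma_{i+1}\le\cdots\le\sigma_k\}. \tag{1.1}
$$
The loss is the linex loss (see Zellner, 1986) of the relative error,
$$
\ell(\delta/\sigma_i-1),\qquad \ell(u)=e^{pu}-pu-1,\quad p\ne0. \tag{1.2}
$$

For $\phi(t)=t$, Kayal and Patra (2023) used the technique of Brewster and Zidek (1974) to show that the unrestricted best scale equivariant estimator (BSEE) is inadmissible under (1.2). For other losses and models, see Kushary and Cohen (1989), Kubokawa and Saleh (1994), Vijayasree et al. (1995), Iliopoulos (2000), Garg and Misra (2021) and, recently, Bajpai and Patra (2026) and Mondal (2026). These papers give sufficient conditions for improvement, and they rely on a group of transformations that preserves the restriction. A general link admits no such group. It is therefore natural to ask whether the ordering alone causes the inadmissibility and, if not, for which links the BSEE can be improved. We have not found this question in the literature.

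We answer it completely. Let $N=n_{i+1}+\cdots+n_k$, with $N=0$ if $i=k$. For $x\ge0$ put
$$
I(x)=1+\int_0^x\phi(e^u)^{-N}\,du,\qquad
\chi(x)=\begin{cases}\phi(e^{-x}),& i>1,\\ 1,& i=1,\end{cases}
$$
and define
$$
J=\int_0^\infty \chi(x)\,d\log I(x). \tag{1.3}
$$
With known locations, **the BSEE of $\sigma_i$ is admissible on $\Theta_\phi$ if and only if $J=\infty$.** Nothing beyond monotonicity is assumed about $\phi$, and the criterion involves neither $p$ nor $n_1,\ldots,n_i$. The classical integral tests of Karlin (1958) and Brown (1971) concern the growth of a prior. The test (1.3) concerns the shape of the parameter space.

Section 2 proves the criterion for known location parameters and gives examples. Section 3 treats unknown location parameters, and Section 4 concludes.

## 2. Estimation when the location parameters are known

Take $\mu_j=0$. The sums $S_j=\sum_r X_{jr}\sim Gamma(n_j,\sigma_j)$ are independent and jointly sufficient. Since the loss is convex, it is enough to consider nonrandomized estimators based on $\underline S=(S_1,\ldots,S_k)$. The BSEE of $\sigma_i$ is (Kayal and Patra, 2023, Theorem 2.1)
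$$
\delta_0=c_0S_i,\qquad c_0=\frac{1-q^{-1}}{p},\qquad q=e^{p/(n_i+1)}. \tag{2.1}
$$
Its risk is a finite constant $R_0$.

Both halves of the criterion rest on one identity. Hold the other scale parameters fixed, and write $E_t$ for expectation when $\sigma_i=t$. The corresponding density $f_t$ of $S_i$ satisfies
$$
e^{p(c_0s/t-1)}f_t(s)=q^{-1}f_{qt}(s).
$$
If $\delta=\delta_0+g$, the loss of $\delta$ minus that of $\delta_0$ is $e^{p(c_0S_i/t-1)}(e^{pg/t}-1)-pg/t$. Hence, whenever $E_t|g|$ and $E_{qt}|g|$ are finite, the risk at $\sigma_i=t$ satisfies
$$
R(\underline\sigma,\delta)-R_0=p\{B(qt)-B(t)\}+q^{-1}E_{qt}\,\ell(g/t),\qquad B(t)=\frac{E_tg}{t}. \tag{2.2}
$$

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $p$, $\phi$ and the sample sizes, but not on $\underline\sigma$ or on any running index.

### 2.1. Improving upon the BSEE when the integral converges

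Assume $J<\infty$. Fix $\underline\sigma\in\Theta_\phi$ and write $\theta=\log\sigma_i$. In view of (2.2), we seek a perturbation $g$ whose relative mean $B$ decreases fast enough to outweigh the last term. We build it from terms indexed by dyadic ranges of $\log S_i$.

**Choice of constants.** Put $v_1=\phi(1)/(2N+1)$ and $I_1=v_1^{-N}$. For $j\ge1$ define
$$
v_{j+1}=\min\Big\{4v_j,\ \frac{\phi(e^{2^{j-1}})}{2N+1}\Big\},\qquad
\varepsilon_j=\frac{2^j}{I_jv_j^N},\qquad I_{j+1}=(1+\varepsilon_j)I_j .
$$
Then $v_j\le v_{j+1}\le4v_j$ and $2^{j-1}v_j^{-N}\le I_j\le2^jv_1^{-N}$. Therefore
$$
4^{-Nj}\le\varepsilon_j\le2. \tag{2.3}
$$

We also have $I_{j+1}\le C\,I(2^{j-1})$. This is clear if $N=0$. If $N\ge1$, the increments $w_j=I_{j+1}-I_j=2^jv_j^{-N}$ satisfy
$$
w_{j+1}\le \tfrac12w_j+C\,2^j\phi(e^{2^{j-1}})^{-N}\le\tfrac12w_j+C\{I(2^{j-1})-I(2^{j-2})\},
$$
and the bound follows by summing over $j$.

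Thus $\sum_{r\le j}\log(1+\varepsilon_r)\le C+\log I(2^{j-1})$. Since $\chi$ is nonincreasing, summation by parts gives
$$
\sum_{j\ge1}\chi(2^{j-1})\log(1+\varepsilon_j)\le C+\sum_{j\ge1}\chi(2^{j-1})\log\frac{I(2^{j-1})}{I(2^{j-2})}\le C+J<\infty .
$$
We may therefore define
$$
s_j=2\sum_{r\ge j}\chi(2^{r-1})\log(1+\varepsilon_r). \tag{2.4}
$$
This is the only place where $J<\infty$ is used.

**Statistics from the other populations.** For $i>1$, let
$$
L_j=(1-s_j/S_{i-1})^{n_{i-1}-1}\,\mathbf 1\{S_{i-1}>s_j\}.
$$
This is the usual unbiased estimator of exponential reliability (Pugh, 1963). For $i=1$, let $L_j=e^{-s_j}$ and $\sigma_0=1$. In both cases $0\le L_j\le1$ and $EL_j=e^{-s_j/\sigma_{i-1}}$.

Next, with an empty product equal to one, let
$$
K_j=\prod_{r>i}v_j^{-n_r}\Big(n_r+\frac12-\frac{S_r}{v_j}\Big)e^{-S_r/v_j}.
$$
Direct integration gives
$$
EK_j=\prod_{r>i}(v_j+\sigma_r)^{-n_r}\Big(\frac12+\frac{n_rv_j}{v_j+\sigma_r}\Big). \tag{2.5}
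$$
So $EK_j$ lies between two constant multiples of $\prod_{r>i}(v_j+\sigma_r)^{-n_r}$. Also $K_j^2\le Cv_j^{-2N}\prod_{r>i}e^{-S_r/v_j}$. It follows that
$$
|K_j|\le Cv_j^{-N},\qquad EK_j^2\le Cv_j^{-N}EK_j,\qquad 0<EK_j\le C\,EK_{j+1}. \tag{2.6}
$$

Now put
$$
P_j=\frac{L_jK_j}{I_j},\qquad W_j=\frac{L_{j+1}K_j}{I_{j+1}},\qquad U_j=P_{j+1}-W_j,\qquad D_j=W_j-(1+\varepsilon_j)P_j,
$$
and let $\pi_j=EP_j>0$. The $L$'s are independent of the $K$'s, and $(I_jv_j^N)^{-1}=2^{-j}\varepsilon_j$. Hence (2.3) and (2.6) give
$$
|P_j|+|W_j|\le C2^{-j},\qquad 0<EW_j\le C\pi_{j+1}, \tag{2.7}
$$
$$
EP_j^2\le C2^{-j}\varepsilon_j\pi_j,\qquad EW_j^2\le C2^{-j}\varepsilon_{j+1}\pi_{j+1}. \tag{2.8}
$$

The order restriction enters through two sign conditions:
$$
EU_j\ge0\ \text{ if }\theta\ge2^{j-1},\qquad\quad ED_j\ge0\ \text{ if }\theta\le-2^{j-1}. \tag{2.9}
$$
For the first, the derivative of the $r$-th factor in (2.5) with respect to $v_j$ has the sign of $\sigma_r-(2n_r+1)v_j$. If $\theta\ge2^{j-1}$, then $\sigma_r\ge\phi(e^\theta)\ge(2N+1)v_{j+1}$ for every $r>i$. Thus $EK_{j+1}\ge EK_j$, which is $EU_j\ge0$. For the second, $\theta\le-2^{j-1}$ implies $\sigma_{i-1}\le\chi(2^{j-1})$. By (2.4), $EL_{j+1}\ge(1+\varepsilon_j)^2EL_j$, which is $ED_j\ge0$.

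**The estimator.** Let $\xi_j=\xi_j(x)=2^{-j}(1+|x|)$. Let $F_j$ be the distribution function on the real line with density
$$
\rho_j(x)=\gamma_j2^{-j}\min(\xi_j^{-1/2},\xi_j^{-3}).
$$
The normalizing constant $\gamma_j$ lies in $[1/5,1]$. From the definition,
$$
\rho_j(x+y)\le(1+|y|)^3\rho_j(x),\qquad \rho_j\le C\rho_{j+1},\qquad \rho_j(x)\ge c\,2^{-j}(1+|x|)^{-3}. \tag{2.10}
$$
For an integer $j_0\ge1$ and a number $\eta>0$, define
$$
h(x)=P_{j_0}\mathbf 1\{x>0\}+\sum_{j\ge j_0}\Big[\varepsilon_jP_jF_j(x)+U_j\mathbf 1\{x>2^j\}+D_j\mathbf 1\{x>-2^j\}\Big], \tag{2.11}
$$
$$
\delta^*=S_i\{c_0-\eta\,h(\log S_i)\}. \tag{2.12}
$$
By (2.7), the series converges uniformly and $|h|\le C$. The random function $h$ is independent of $S_i$.

We compare both terms of (2.2) with the value at $\theta$ of the finite, positive function
$$
G(x)=\sum_{j\ge j_0}\varepsilon_j\pi_j\rho_j(x).
$$
The constants in these comparisons do not depend on $j_0$ or $\eta$. Let $Z\sim Gamma(n_i,1)$ be independent of $h$.

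**The first term of (2.2).** For a bounded function $F$, put
$$
\mathcal TF=p\,E\big[Z\{F(\theta+\log (qZ))-F(\theta+\log Z)\}\big].
$$
The first term equals $-\eta\,\mathcal T\bar h$, where $\bar h(x)=Eh(x)$.

Since $p\log q>0$, the quantity $p\{F(\theta+\log(qZ))-F(\theta+\log Z)\}$ is nonnegative when $F$ is nondecreasing. Restricting to $1\le Z\le2$ and using (2.10), we get
$$
\mathcal TF_j\ge c\rho_j(\theta).
$$
A unit step at $a$ contributes only when $|\log Z|\ge|a-\theta|-|\log q|$. Since $E[Ze^{|\log Z|}]<\infty$,
$$
0\le\mathcal T\mathbf 1\{\cdot>a\}\le Ce^{-|a-\theta|}.
$$

By (2.9), the step at $a=\pm2^j$ in $\bar h$ can have a negative coefficient only if
$$
|a-\theta|\ge\max(2^{j-1},|\theta|)\ge2^{j-2}+|\theta|/2.
$$
By (2.7), that coefficient is at least $-C(\pi_j+\pi_{j+1})$. Therefore
$$
\begin{aligned}
\mathcal T\bar h&\ge cG(\theta)-Ce^{-|\theta|/2}\sum_{j\ge j_0}e^{-2^{j-2}}(\pi_j+\pi_{j+1})\\
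&\ge\Big(c-C\sup_{j\ge j_0}2^{(2N+1)j}e^{-2^{j-2}}\Big)G(\theta),
\end{aligned}
$$
where the last step uses (2.3) and (2.10). The supremum tends to zero as $j_0\to\infty$. So we can fix $j_0$, independently of $\underline\sigma$, such that
$$
\mathcal T\bar h\ge cG(\theta). \tag{2.13}
$$

**The second term of (2.2).** We have $\varepsilon_jP_j+U_j+D_j=P_{j+1}-P_j$ and $P_j\to0$. Hence the coefficients in (2.11) sum to zero, and
$$
h(x)=\sum_{j\ge j_0}\Big[\varepsilon_jP_j\big(F_j(x)-\mathbf 1\{x>0\}\big)-U_j\mathbf 1\{0<x\le2^j\}+D_j\mathbf 1\{-2^j<x\le0\}\Big].
$$
The $j$-th term is bounded in absolute value by $C(|P_j|+|W_j|+|P_{j+1}|)\min(1,\xi_j^{-2})$. Observe that
$$
\min(1,\xi_j^{-4})=\min(\xi_j^{1/2},\xi_j^{-1})\,\min(\xi_j^{-1/2},\xi_j^{-3}),
$$
and that $\sum_j\min(\xi_j^{1/2},\xi_j^{-1})\le C$ uniformly in $x$. The Cauchy–Schwarz inequality, (2.8) and (2.10) now give
$$
Eh(x)^2\le C\sum_{j\ge j_0}E(P_j^2+W_j^2+P_{j+1}^2)\,2^j\rho_j(x)\le CG(x).
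$$
Take $\eta$ so small that $\eta|p|q\sup|h|\le1/2$. Since $\ell(u)\le p^2u^2e^{|pu|}/2$, the second term is at most
$$
C\eta^2E\big[Z^2e^{Z/2}G(\theta+\log (qZ))\big]\le C\eta^2G(\theta), \tag{2.14}
$$
again by (2.10).

Combining (2.2), (2.13) and (2.14), we obtain
$$
R(\underline\sigma,\delta^*)-R_0\le(-c\eta+C\eta^2)\,G(\theta).
$$
This is negative for small $\eta$, and we have proved the following theorem.

**Theorem 2.1.** *Suppose $J<\infty$. There exist $j_0$ and $\eta>0$, depending only on $p$, $\phi$, $i$ and the sample sizes, such that the estimator (2.12) is positive and has strictly smaller linex risk than the BSEE at every point of $\Theta_\phi$.*

### 2.2. Admissibility of the BSEE when the integral diverges

Assume $J=\infty$. Suppose that $\delta=\delta_0+g$ has risk at most $R_0$ throughout $\Theta_\phi$, and that $g$ is not zero almost everywhere. We derive a contradiction. Constants may now also depend on $g$.

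The argument begins with a discrete version of the bias inequality method of Hodges and Lehmann (1951). It ends with a repeated squaring in the spirit of Moser (1960).

**Summing the risk identity.** Let $\omega(u)=u^2/(1+|u|)$. This function is even and convex, and
$$
\ell(u)\ge c\,\omega(u),\qquad \omega(qu)\ge c\,\omega(u),\qquad |u|\le1+\omega(u).
$$
In particular, the bound on the risk gives $E|g|/\sigma_i\le C$ on $\Theta_\phi$.

Put $\Delta=|\log q|$ and $t_j=e^{j\Delta}$ for integer $j$. Let $y$ and $z$ denote values of $(S_1,\ldots,S_{i-1})$ and $(S_{i+1},\ldots,S_k)$. If either vector is empty, integration over it is omitted. For $m\ge0$ define
$$
H_m(y,z)=\frac12\Big\{\frac{E_{t_m}|g(y,S_i,z)|}{t_m}+\frac{E_{t_{-m}}|g(y,S_i,z)|}{t_{-m}}\Big\}.
$$

Fix $m\ge1$ and $0<a\le\chi(m\Delta)$, and take
$$
\sigma_1=\cdots=\sigma_{i-1}=a,\qquad \sigma_{i+1}=\cdots=\sigma_k=\phi(t_m). \tag{2.15}
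$$
Each choice $\sigma_i=t_j$ with $|j|\le m$ then gives a point of $\Theta_\phi$. Sum (2.2) over those $t$ for which both $t$ and $qt$ are among these values. For either sign of $p$, the first terms telescope to $|p|\{B(t_m)-B(t_{-m})\}$. Hence
$$
c\sum_{|j|<m}E_{t_j}\omega(g/t_j)\le B(t_{-m})-B(t_m).
$$
By Jensen's inequality, with expectations taken under (2.15),
$$
c\sum_{j=0}^{m-1}E\,\omega(H_j)\le EH_m\le C. \tag{2.16}
$$

**Integrating out the upper populations.** From now on all indices are nonnegative. Call
$$
\tau_m=\{\phi(1)/\phi(t_m)\}^N\le1
$$
the *weight* of the index $m$. Let $f_m^+$ be the density of $z$ under (2.15). Then $f_m^+(z)/\tau_m$ is nondecreasing in $m$. Define
$$
u_m(y)=\frac1{\tau_m}\int H_m(y,z)f_m^+(z)\,dz,\qquad e_m=\frac{\omega(\tau_mu_m)}{\tau_m}=\frac{\tau_mu_m^2}{1+\tau_mu_m}.
$$
For $j\le m$, this monotonicity and Jensen's inequality give $\tau_m^{-1}\int\omega(H_j)f_m^+\,dz\ge e_j$.

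Let $f^-$ be the density of $y$ at unit scales, and for $F\ge0$ put
$$
\langle F\rangle_l=\int F(y)\,e^{-2^l(y_1+\cdots+y_{i-1})}f^-(y)\,dy .
$$
This is the expectation of $F$ at $a=(1+2^l)^{-1}$, multiplied by $a^{n_1+\cdots+n_{i-1}}\le1$. By the Cauchy–Schwarz inequality,
$$
\langle F\rangle_l^2\le\langle F^2\rangle_{l+1}. \tag{2.17}
$$

Let $m_l=\sup\{m:\chi(m\Delta)\ge2^{-l}\}$, which may be infinite. We consider only $l$ large enough that $m_l\ge1$. Put $A_{m,l}=\sum_{j<m}\langle e_j\rangle_l$. Then (2.16) shows that, for a constant $\kappa>0$,
$$
\kappa A_{m,l}\le\langle u_m\rangle_l\le C/\tau_m,\qquad 1\le m\le m_l. \tag{2.18}
$$

Write $\bar u_m=\min(u_m,1)$. Considering $u_m\le1$ and $u_m>1$ separately, we see that
$$
\tau_m\bar u_m^2\le2e_m,\qquad \tau_m(u_m-\bar u_m)\le2e_m. \tag{2.19}
$$
Since $g$ is not zero almost everywhere, $\bar u_0$ is positive on a bounded set of positive measure. As $\tau_0=1$, it follows that
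$$
A_{1,l}\ge\tfrac12\langle\bar u_0^2\rangle_l\ge e^{-C2^l}. \tag{2.20}
$$

**An upper bound for $A_{m,l}$.** For $1\le m\le m_l$, the Cauchy–Schwarz inequality and (2.18) give
$$
A_{m+1,l}-A_{m,l}=\langle e_m\rangle_l\ge\frac{\tau_m\langle u_m\rangle_l^2}{\langle1+\tau_mu_m\rangle_l}\ge c\,\tau_mA_{m,l}^2 .
$$
Also $\tau_mA_{m,l}\le C$ by (2.18). Hence $A_{m,l}^{-1}-A_{m+1,l}^{-1}\ge c\tau_m$, and summation yields
$$
\sum_{j=m}^{m_l}\tau_j\le\frac{C}{A_{m,l}},\qquad1\le m\le m_l. \tag{2.21}
$$

By the monotonicity of $\phi$, we have $I((m+1)\Delta)\le C\sum_{j\le m}\tau_j$. Since $J=\infty$, the function $I$ is unbounded, so $\sum_j\tau_j=\infty$. If some $m_l$ is infinite, this contradicts (2.21). In particular, the case $i=1$ is finished.

We may thus assume that $Q_l=\sum_{j\le m_l}\tau_j$ is finite for all large $l$. The set $\{x:\chi(x)\ge2^{-l}\}$ is contained in $[0,(m_l+1)\Delta]$, so its $d\log I$ measure is at most $\log(CQ_l)$. Integrating over the level sets of $\chi$ gives $J\le C+\sum_l2^{-l}\log(CQ_l)$. Therefore
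$$
\sum_l2^{-l}\log Q_l=\infty. \tag{2.22}
$$

**The effect of truncation.** For a given $l$, call an index $1\le m\le m_l$ *bad* if $\langle\bar u_m\rangle_l<\kappa A_{m,l}/2$. For such an index, (2.18) and (2.19) give $\langle e_m\rangle_l\ge\kappa\tau_mA_{m,l}/4$. Hence
$$
\log A_{m+1,l}-\log A_{m,l}\ge c\tau_m .
$$
By (2.20), the bad indices with $A_{m+1,l}\le1$ have total weight at most $C2^l$. By (2.21), the indices with $A_{m,l}>1$ have total weight at most $C$. At most one index satisfies $A_{m,l}\le1<A_{m+1,l}$. Thus
$$
\sum_{m\ \mathrm{bad}}\tau_m\le C2^l. \tag{2.23}
$$

**Repeated squaring.** Let $M_l$ be the least integer with $\sum_{j<M_l}\tau_j\ge(1-2^{-l})Q_{l-1}$. Then $1\le M_l\le M_{l+1}\le m_l+1$. Since $\tau_j\le1$ and $Q_{l-1}\le Q_l$,
$$
\sum_{M_l\le j<M_{l+1}}\tau_j\ge2^{-l-1}Q_l-1. \tag{2.24}
$$
Put
$$
\alpha_l=\sum_{j<M_l}\tau_j\langle\bar u_j^2\rangle_l .
$$
By (2.19) and (2.20), $0<\alpha_l\le2A_{M_l,l}$. We claim that, for all large $l$,
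$$
\alpha_{l+1}\ge64^{-l}Q_l\,\alpha_l^2. \tag{2.25}
$$

Suppose first that $Q_l<8^l$. Using $\bar u_j^2\le\bar u_j$, the Cauchy–Schwarz inequality and (2.17), we get
$$
\alpha_l^2\le Q_l\sum_{j<M_l}\tau_j\langle\bar u_j\rangle_l^2\le Q_l\,\alpha_{l+1}.
$$
This implies (2.25), because $Q_l^{-1}\ge64^{-l}Q_l$.

Suppose next that $Q_l\ge8^l$ and $l$ is large. By (2.23) and (2.24), the indices in $[M_l,M_{l+1})$ that are not bad have total weight at least $2^{-l-2}Q_l$. Each of them satisfies
$$
\langle\bar u_j^2\rangle_{l+1}\ge\langle\bar u_j\rangle_l^2\ge(\kappa A_{j,l}/2)^2\ge(\kappa\alpha_l/4)^2 .
$$
So $\alpha_{l+1}\ge2^{-l-6}\kappa^2Q_l\alpha_l^2$, and (2.25) holds again.

Taking logarithms in (2.25), we obtain
$$
2^{-l-1}\log\alpha_{l+1}\ge2^{-l}\log\alpha_l+2^{-l-1}(\log Q_l-l\log64).
$$
By (2.22), $\alpha_l\to\infty$. But (2.22) also forces $Q_l\ge8^l$ for infinitely many $l$. For these $l$ the sum in (2.24) is at least one, and (2.21) gives $\alpha_l\le2A_{M_l,l}\le C$. This is the required contradiction.

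Together with Theorem 2.1, this proves the main result.

**Theorem 2.2.** *Under the loss (1.2), the BSEE of $\sigma_i$ is admissible on $\Theta_\phi$, among all estimators, if and only if $J=\infty$. In that case, every estimator based on $\underline S$ whose risk is at most $R_0$ throughout $\Theta_\phi$ equals the BSEE almost everywhere.*

For $i=1$ we have $J=\log I(\infty)$, and for $i=k$ we have $I(x)=1+x$. This gives the following corollary.

**Corollary 2.3.** *(i) Under $\phi(\sigma_1)\le\sigma_2\le\cdots\le\sigma_k$, the BSEE of $\sigma_1$ is inadmissible if and only if*
$$
\int_1^\infty\frac{dt}{t\,\phi(t)^{\,n_2+\cdots+n_k}}<\infty .
$$
*(ii) Under $\sigma_1\le\cdots\le\sigma_{k-1}\le\phi(\sigma_k)$, the BSEE of $\sigma_k$ is inadmissible if and only if*
$$
\int_0^1\frac{\phi(t)}{t\,\{1+\log(1/t)\}}\,dt<\infty ,
$$
*whatever the sample sizes.*

**Remark 2.1.** The proof of Theorem 2.1 uses only the inequalities $\sigma_{i-1}\le\phi(\sigma_i)$ (if $i>1$) and $\phi(\sigma_i)\le\sigma_r$ for $r>i$. The admissibility proof uses only the points (2.15) with $\sigma_i=t_j$, $|j|\le m$. Theorem 2.2 therefore holds for every parameter set that contains these points and satisfies these inequalities. This covers tree orders. It also shows that the answer is unchanged if $\sigma_i$ is additionally known to be an integer power of $e^{p/(n_i+1)}$.

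### 2.3. Some examples

For $\phi(t)=t$ we have $J<\infty$ for every $i$. This recovers the inadmissibility of the BSEE found by Kayal and Patra (2023).

Next let $k=2$, and suppose it is known that $\sigma_1\le e^{\sigma_2}-1$. Corollary 2.3(ii), with $\phi(t)=e^t-1$, shows that the BSEE of $\sigma_2$ is always inadmissible. Corollary 2.3(i), with $\phi(t)=\log(1+t)$, shows that the BSEE of $\sigma_1$ is admissible if $n_2=1$ and inadmissible if $n_2\ge2$.

To locate the threshold more generally, let $a,b\ge0$ and suppose that
$$
\phi(t)\asymp(\log t)^a,\qquad \phi(1/t)\asymp(\log\log t)^{-b}\qquad(t\to\infty). \tag{2.26}
$$
Here $\asymp$ means that the ratio is bounded away from zero and infinity. Then $\chi(x)\asymp(\log x)^{-b}$ for $i>1$, and evaluating (1.3) gives Table 1.

**Table 1.** Status of the BSEE of $\sigma_i$ for the links (2.26). The case $i=k$ belongs to the last row.

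| | Order of $d\log I(x)/dx$ | $i=1$ | $i>1$ |
|---|---|---|---|
| $aN>1$ | $x^{-aN}$ | inadmissible | inadmissible |
| $aN=1$ | $(x\log x)^{-1}$ | admissible | admissible exactly when $b=0$ |
| $aN<1$ | $x^{-1}$ | admissible | admissible exactly when $b\le1$ |

The middle row shows that the two sides of the restriction interact.

**Corollary 2.4.** *Let $k=3$, and let $\phi$ satisfy (2.26) with $a=1/n_3$ and $0<b\le1$. The BSEE of $\sigma_2$ is admissible if it is known only that $\sigma_1\le\phi(\sigma_2)$. It is admissible if it is known only that $\phi(\sigma_2)\le\sigma_3$. It is inadmissible if both inequalities are known.*

**Proof.** The last assertion is the middle row of Table 1. Suppose that only one inequality is imposed and that $\delta$ has risk at most $R_0$. Fix the unconstrained scale parameter at any value, and average $\delta$ over the corresponding sample. By convexity, this gives an estimator in the two-population problem whose risk is no larger than that of $\delta$. The relevant integral in Corollary 2.3 diverges, so by Theorem 2.2 this estimator is the BSEE. Hence the risk of $\delta$ equals $R_0$ everywhere. $\Box$

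## 3. Estimation when the location parameters are unknown

Now let $\mu_1,\ldots,\mu_k$ be unknown and unrestricted, and let every $n_j\ge2$. Put
$$
X_{j(1)}=\min_rX_{jr},\qquad T_j=\sum_r(X_{jr}-X_{j(1)}).
$$
These statistics are independent and jointly sufficient, and $T_j\sim Gamma(n_j-1,\sigma_j)$. The best affine equivariant estimator (BAEE) of $\sigma_i$ is $d_0T_i$, where $d_0=p^{-1}(1-e^{-p/n_i})$.

A function of the sufficient statistic is invariant under separate shifts of the $k$ samples exactly when it depends only on $\underline T=(T_1,\ldots,T_k)$. This class contains all the estimators that Kayal and Patra (2023) consider for this model. Within it, the problem is that of Section 2 with each $n_j$ replaced by $n_j-1$. Let $J^*$ be the integral (1.3) with $N$ replaced by $N-(k-i)$. Theorems 2.1 and 2.2 give the following result.

**Theorem 3.1.** *Under the restriction (1.1) and the loss (1.2), the BAEE of $\sigma_i$ is admissible among estimators based on $\underline T$ if and only if $J^*=\infty$. If $J^*<\infty$, it is strictly dominated by (2.12) computed with $(T_j,n_j-1)$ in place of $(S_j,n_j)$.*

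**Corollary 3.2.** *Let $k=2$ and $\sigma_1\le e^{\sigma_2}-1$. Some estimator based on $(T_1,T_2)$ dominates the BAEE of $\sigma_1$ if and only if $n_2\ge3$.*

**Remark 3.1.** The invariance requirement in Theorem 3.1 cannot be dropped. The argument of Arnold (1970) and Brewster (1974) improves the BAEE using the $i$-th sample alone.

To see this under (1.2), condition on a positive value of $X_{i(1)}/T_i$. Then $V=(T_i+n_iX_{i(1)})/\sigma_i$ has the $Gamma(n_i,1)$ distribution, possibly truncated from below. The function $v\,\ell'(c_0v-1)$ changes sign once, from negative to positive, and has mean zero under the untruncated distribution. Its conditional mean is therefore nonnegative. By strict convexity, the conditional risk of $b\sigma_iV$ increases in $b$ for $b\ge c_0$. Since $d_0>c_0$, replacing $d_0T_i$ by
$$
\min\{d_0T_i,\ c_0(T_i+n_iX_{i(1)})\}
$$
on the event $X_{i(1)}>0$ lowers the risk, whatever the link.

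## 4. Conclusion

We have determined exactly which links in (1.1) make the BSEE of an exponential scale parameter inadmissible under linex loss. The ordering alone is not enough: the integral (1.3) must converge. For the first component, the threshold depends on the total size of the other samples. For the last component, it does not depend on the sample sizes. For a middle component, two restrictions can permit an improvement that neither permits separately. With unknown locations, the same test applies to location invariant estimators after one observation is removed from each sample. The estimator (2.12) was designed to reach the exact threshold, and we make no claim that its gain in risk is large.
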